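\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,lmodern}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\diag}{diag}

\title{A Complete Calculus for BEGIN Molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The binary expansion group intersection network (BEGIN) is assembled from molecules, each asserting that two groups of binary interactions are independent given their intersection. We determine which molecules are forced by a given family of saturated molecules. With structural zeros allowed, two inference rules are complete, and every false implication is refuted by the uniform law on a linear code. Conclusions with one-bit wings can be decided in polynomial time. The calculus is stable: if each premise has conditional mutual information at most $\varepsilon$, each consequence has conditional mutual information $O(\sqrt{\varepsilon})$. The exponent does not depend on the number of bits and is sharp. We also show that the calculus depends on both the zeros and the bits. For strictly positive laws no finite calculus exists, and the same decision problem is coNP-complete. For ternary digits it is EXPTIME-complete.
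\end{abstract}

\section{Introduction}
Much of the value of conditional independence lies in deducing new statements from assumed ones. In full generality this cannot be done mechanically. No finite list of rules is complete \citep{studeny}, and the implication problem is undecidable \citep{li,kuhne}.

The main exception concerns \emph{saturated} statements, which involve all variables and which define Markov random fields. They have a finite complete calculus, and strict positivity adds only the intersection rule \citep{malvestuto,geiger}. Without positivity, their logic is that of multivalued dependencies in databases, where implication is decidable in polynomial time \citep{beeri} and two-point counterexamples suffice \citep{sagiv}. \citet{kenig} show that these implications are stable, with an error linear in the errors of the premises.

\citet{begin} enlarge the supply of statements for binary data. Their BEGIN \emph{molecules} are indexed by groups of interactions instead of sets of variables. They characterize a single molecule by a block-diagonal generalized Schur complement, allowing arbitrary zeros, and propose combining molecules into larger models. One molecule becomes an ordinary statement after the bits are relabeled, but several molecules need not share a relabeling. New deductions then appear. For example, any three $\pm1$ variables satisfy
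\begin{equation}\label{eq:cyclic}
A\ind B\mid BC\quad\text{and}\quad B\ind C\mid CA\qquad\Longrightarrow\qquad C\ind A\mid AB,
\end{equation}
where juxtaposition denotes a product. We will see that \eqref{eq:cyclic} does not follow from the semigraphoid axioms, or even from Shannon's inequalities.

This paper asks which further molecules hold in a model assembled from saturated molecules. The answer is Theorem~\ref{thm:main}, and there are four contributions.
\begin{enumerate}[(i)]
\item We give a complete calculus with two rules and prove that linear codes supply all counterexamples. The conclusion need not be saturated. A polynomial-time algorithm follows for saturated conclusions with one-bit wings.
\item We prove that approximate premises give approximate conclusions at a square-root rate, and that this rate cannot be improved.
\item We show that assuming strict positivity destroys finite axiomatizability and makes the decision problem in (i) coNP-complete.
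\item We show that replacing bits by ternary digits makes that problem EXPTIME-complete, so that it provably has no polynomial-time algorithm.
\end{enumerate}

To our knowledge, implication between statements indexed by groups of interactions has not been studied before. The classical saturated theory is the case in which every group is generated by coordinates. Three of its features fail for general groups: two-point counterexamples, linear stability, and the finite calculus for positive laws. The role of zeros is also the reverse of that in the compatibility problem of \citet{emerson}, where they raise the complexity from coNP to PSPACE.

Several ideas are borrowed. Our closure operation is the chase of database theory \citep{maier}. The ternary theorem parallels the EXPTIME-completeness of full dependencies \citep{clm}, although here each dependency is a translation-invariant conditional independence. The hardness in (iii) uses a known encoding of clauses by pairs of parity constraints \citep{xnf}.

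Section~\ref{sec:main} presents the calculus, Section~\ref{sec:approx} its stability, and Section~\ref{sec:limits} the positive and ternary cases. Section~\ref{sec:disc} lists open questions. The proofs are in the supplementary material at the end.

\section*{Notation}
We write bits additively. Let $X$ be a random vector in $V=\F_2^p$ with pmf $P$, which may have zeros. The interactions are the variables $(-1)^{s(X)}$ with $s$ in the dual space $V^*$, so a group of interactions is a subspace $G\subseteq V^*$. Observing all interactions in $G$ is the same as observing the coset $X+G^\perp$, where $G^\perp\subseteq V$ is the annihilator. Angle brackets denote linear span. Logarithms are natural, and norms of functions on $V$ use counting measure. In computational statements, subspaces are given by bases.

\section{Main Results}\label{sec:main}
\subsection{Characterization of Implication between Molecules}
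The molecule of two groups $G,H$ asserts their conditional independence given $G\cap H$. It is convenient to index it by $U=H^\perp$ and $W=G^\perp$.

\begin{definition}
For subspaces $U,W\subseteq V$, the \emph{molecule} $[U,W]$ is the statement
\[
(X+W)\ind (X+U)\mid (X+U+W).
\]
It is \emph{saturated} if $U\cap W=0$, that is, if $G$ and $H$ together generate all interactions. It is \emph{elementary} if, in addition, $\dim U=\dim W=1$. A family $\cA$ of molecules \emph{implies} a molecule $\tau$ if every pmf that satisfies all members of $\cA$ satisfies $\tau$.
\end{definition}

A saturated molecule says that every table $(u,w)\mapsto P(x+u+w)$ has rank at most one. Equivalently,
\begin{equation}\label{eq:minor}
P(x)P(x+u+w)=P(x+u)P(x+w)\qquad(x\in V,\ u\in U,\ w\in W).
\end{equation}
We organize these identities by the diagonal $z=u+w$.

\begin{definition}
For $u,z\in V$, write $u\preceq z$ if the function $x\mapsto P(x)P(x+z)$ is invariant under translation by $u$.
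\end{definition}

By \eqref{eq:minor}, a saturated molecule $[U,W]$ is the conjunction of the statements $u\preceq u+w$ for $u\in U$ and $w\in W$. We call a statement \emph{derivable from $\cA$} if it follows from the statements contained in the members of $\cA$, together with the trivial statements $0\preceq z$ and $z\preceq z$, by the two rules
\begin{align}
u\preceq z\ \text{ and }\ v\preceq z\quad&\Longrightarrow\quad u+v\preceq z,\tag{R1}\\
v\preceq u\ \text{ and }\ u\preceq z\quad&\Longrightarrow\quad v\preceq z.\tag{R2}
\end{align}
A subspace $Y$ is \emph{closed} under a saturated molecule $[U,W]$ if $u\in U$, $w\in W$ and $u+w\in Y$ force $u\in Y$. Intersections of closed subspaces are closed. Let $\cl(z)$ be the smallest subspace that contains $z$ and is closed under every member of $\cA$.

\begin{theorem}\label{thm:main}
Let $\cA$ be a family of saturated molecules and let $\tau=[U,W]$ be any molecule. The following statements are equivalent.
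\begin{enumerate}[(a)]
\item $\cA$ implies $\tau$.
\item \emph{Linear codes.} Every uniform law on a subspace of $V$ that satisfies $\cA$ satisfies $\tau$.
\item \emph{Closure.} Every $z\in U+W$ can be written as $z=u+w$ with $u\in U\cap\cl(z)$ and $w\in W$.
\item \emph{Derivability.} Every $z\in U+W$ can be written as $z=u+w$ with $u\in U$, $w\in W$, and $u\preceq z$ derivable from $\cA$.
\end{enumerate}
\end{theorem}

By the main theorem of \citet{begin}, this also determines when block diagonality of the Schur complements for $\cA$ forces block diagonality of another. Part~(c) reduces that question about real polynomial equations in $2^p$ cell probabilities to linear algebra in $\F_2^p$.

\begin{corollary}\label{cor:alg}
Whether a family of saturated molecules implies $[U,W]$ can be decided in time $2^{\dim(U+W)}$ times a polynomial in the input size. In particular, the problem is in $\mathrm P$ for elementary conclusions. For unrestricted conclusions it is coNP-complete.
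\end{corollary}

The last assertion reflects the fact that a wide molecule abbreviates exponentially many elementary ones.

The two rules also have a structural consequence. Call $V=V_1\oplus\dots\oplus V_k$, with all $V_i\ne0$, an \emph{independent decomposition} if the corresponding components of $X$ are mutually independent. Call it \emph{finest} if it has no proper independent refinement.

\begin{corollary}\label{cor:ks}
For every pmf $P$, the linear maps $T$ with $Tz\preceq z$ for all $z$ form an algebra over $\F_2$. Any two finest independent decompositions are carried to each other, up to order, by the linear part of an affine bijection that preserves $P$.
\end{corollary}

Thus the independent blocks of a binary vector are unique up to a symmetry of its law. This complements the identifiability theory for scalar sources over finite fields \citep{gutch}, and it needs no nondegeneracy assumption.

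\subsection{Examples}
In the first two examples, $a,b,c\in\F_2^3$ are the vectors that flip the $\pm1$ variables $A,B,C$.
\begin{enumerate}
\item \textbf{The sum rule.} Put $z=a+b+c$. The premises of \eqref{eq:cyclic} are $a\preceq z$ and $b\preceq z$. Its conclusion is $a+b\preceq z$, so \eqref{eq:cyclic} is an instance of (R1).

\item \textbf{Transitivity.} The molecule $A\ind B\mid C$ is $a\preceq a+b$, and $A\ind C\mid AB$ is $a+b\preceq a+b+c$. By (R2) they imply $A\ind B\mid BC$. They do not imply $A\ind C\mid B$, because $\cl(a+c)=\spn{a+c}$. In the resulting counterexample, $B=1$ and $A=C$ is a fair sign.

\item \textbf{Ordinary statements.} Suppose that every premise consists of coordinate subspaces. Then $\cl(z)$ is spanned by the indicators of the blocks of a partition of the support of $z$. A premise splits a block when the block lies in the union of its two sides. This is the dependency-basis algorithm of \citet{beeri}.

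\item \textbf{Two points do not suffice.} Let $u,v,z$ be linearly independent. The elementary molecule $u\preceq z$ does not imply $v\preceq z$, since $\cl(z)=\spn{u,z}$. Yet a two-point law satisfies either molecule exactly when its points do not differ by $z$.
\end{enumerate}

\subsection{The pair profile}
The proofs rest on one family of functions.

\begin{definition}
The \emph{pair profile} of $P$ in direction $z$, and its \emph{defect} at $u$, are
\[
f_z(x):=\sqrt{P(x)P(x+z)},\qquad d_P(u,z):=\sum_{x\in V}|f_z(x+u)-f_z(x)|.
\]
\end{definition}

Thus $u\preceq z$ if and only if $d_P(u,z)=0$. The pair profiles are the columns of $\diag(\sqrt P)\,\eta_p(\sqrt P)$, where $\eta_p$ is the Hadamard prism of \citet{begin}. They are also the multiplicative derivatives of $\sqrt P$ used in the theory of uniformity norms \citep{gowers}. Rule (R2) comes from the familiar symmetry
\begin{equation}\label{eq:sym}
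f_z(x)f_z(x+u)=f_u(x)f_u(x+z).
\end{equation}
Write $I_P(\tau)$ for the conditional mutual information whose vanishing defines the molecule $\tau$.

\begin{proposition}\label{prop:profile}
For every pmf $P$ and all $u,v,z\in V$, the following hold.
\begin{enumerate}[(a)]
\item $d_P(u+v,z)\le d_P(u,z)+d_P(v,z)$.
\item If $v\preceq u$, then $d_P(v,z)\le d_P(u,z)$.
\item Let $\tau=[U,W]$ be any molecule. For each $z\in U+W$ choose $u_z\in U$ with $u_z+z\in W$. Then
\[
I_P(\tau)\le 2\sum_{z\in U+W}d_P(u_z,z).
\]
\end{enumerate}
\end{proposition}

\section{Approximate Implication}\label{sec:approx}
Molecules estimated from data, or obtained by truncating binary expansions, hold only approximately. The next result bounds what is lost by reasoning as if they were exact.

\begin{theorem}\label{thm:stable}
The following statements hold.
\begin{enumerate}[(a)]
\item Suppose that a family $\cA$ of saturated molecules on $p$ bits implies $\tau$. If $I_P(\sigma)\le\varepsilon$ for all $\sigma\in\cA$, then
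\[
I_P(\tau)\le 2^{2p+3}\sqrt{\varepsilon}.
\]
\item For every $0<t<1/2$ there is a law on three bits under which each premise of \eqref{eq:cyclic} has information at most $4t^2$, while its conclusion has information $2t\log2$.
\item If $p=2n$ with $n\ge3$ odd, the factor $2^{2p+3}$ in part~(a) cannot be replaced by one smaller than $2^{p/4}$.
\end{enumerate}
\end{theorem}

By part~(b), a single inference can cost a square root. One might therefore expect the exponent to halve repeatedly along a derivation. Part~(a) shows that the loss occurs only once, with no lower bound on the cell probabilities.

Part~(b) also separates the calculus from Shannon's inequalities. The entropy of a group of interactions is a monotone submodular function of the group, vanishing at the trivial group. Such functions form a polyhedral cone. An implication valid on the whole cone obeys a linear bound, as one sees by checking the finitely many extreme rays. Hence \eqref{eq:cyclic} is not valid on that cone, whereas the semigraphoid axioms are. It is essentially conditional in the sense of \citet{kaced}.

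\section{Positive Laws and Ternary Digits}\label{sec:limits}
Say that $\cA$ \emph{positively implies} a statement if every strictly positive pmf satisfying $\cA$ satisfies it.

\begin{theorem}\label{thm:pos}
The following statements hold for bits.
\begin{enumerate}[(a)]
\item Deciding whether a family of elementary molecules positively implies an elementary molecule is coNP-complete.
\item For every $k\ge2$ there is a family of elementary molecules that positively implies a new elementary molecule, although any $k$ of its members positively imply no statement $u\preceq z$ other than their own and the trivial ones.
\end{enumerate}
\end{theorem}

By part~(b), no sound system of rules for the statements $u\preceq z$, with a bounded number of premises per rule, is complete for positive laws.

The definition of a molecule and the criterion \eqref{eq:minor} make sense over any finite field. Over $\F_2$, two cells form an affine subspace, and the cells whose positivity they force form one as well. Over $\F_3$, two cells can start an arbitrary exponential-time computation.

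\begin{theorem}\label{thm:tern}
For $V=\F_3^p$, deciding whether a family of saturated molecules implies an elementary molecule is EXPTIME-complete.
\end{theorem}

Since $\mathrm P\ne\mathrm{EXPTIME}$, the gap between Corollary~\ref{cor:alg} and Theorem~\ref{thm:tern} is unconditional.

\section{Discussion}\label{sec:disc}
Binary digits and unrestricted zeros, the two modeling choices behind BEGIN, together give a finite and stable logic. Changing either choice makes elementary implication hard.

Two questions remain open. The lower bound in Theorem~\ref{thm:stable}(c) uses exponentially many premises, and we do not know whether a factor polynomial in $p$ suffices when $\varepsilon$ bounds the \emph{sum} of the premise informations. Also, our premises are saturated. It would be useful to identify classes of unsaturated premises for which linear codes still supply all counterexamples.

\appendix
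\section*{Supplementary Material}

\section{Proof of Proposition~\ref{prop:profile}}
Part~(a) is the triangle inequality combined with translation invariance of the norm.

For part~(b), put $g(x)=\sqrt{f_z(x)f_z(x+u)}$. This function is invariant under $u$, and $g(x)$ lies between $f_z(x)$ and $f_z(x+u)$. Therefore
\[
d_P(u,z)=\sum_x\bigl(|f_z(x)-g(x)|+|g(x+u)-f_z(x+u)|\bigr)=2\|f_z-g\|_1 .
\]
If $v\preceq u$, then \eqref{eq:sym} shows that $g$ is also invariant under $v$. Hence $d_P(v,z)\le2\|f_z-g\|_1=d_P(u,z)$.

For part~(c), fix a coset $K$ of $U+W$, a coset $L\subseteq K$ of $U$, and a coset $M\subseteq K$ of $W$. The map
\[
(x,\,x+z)\longmapsto(x+u_z,\,x+u_z+z)
\]
is an involution of $K\times K$. The image lies in $L\times M$ exactly when $x\in L\cap M$, because $u_z\in U$ and $u_z+z\in W$. Summing over $x\in L\cap M$ and $z\in U+W$ therefore gives
\[
a^2:=\sum f_z(x)^2=P(L\cap M)P(K),\qquad
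b^2:=\sum f_z(x+u_z)^2=P(L)P(M),
\]
where $a,b\ge0$. Note that $b\ge P(L\cap M)$. If $P(L\cap M)>0$, the contribution of the cell $L\cap M$ to $I_P(\tau)$ is
\[
2P(L\cap M)\log\frac ab\le 2P(L\cap M)\,\frac{a-b}{b}\le2|a-b|
\le2\sum|f_z(x)-f_z(x+u_z)|.
\]
The last step uses the Euclidean triangle inequality and $\|\cdot\|_2\le\|\cdot\|_1$. Null cells contribute zero. The cells $L\cap M$ partition $V$, so summing over them proves the claim.\qed

\section{Proofs of Theorem~\ref{thm:main} and Its Corollaries}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $X$ is uniform on a subspace $Y$, then $X+U$ has entropy $(\dim Y-\dim(Y\cap U))\log2$. Applying this to $U$, $W$, $U+W$ and $U\cap W$ gives
\begin{equation}\label{eq:code}
\frac{I_P([U,W])}{\log 2}=\dim\bigl(Y\cap(U+W)\bigr)-\dim\bigl((Y\cap U)+(Y\cap W)\bigr).
\end{equation}
In particular, this law satisfies a saturated molecule exactly when $Y$ is closed under it.

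(a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(c). Let $z\in U+W$ and $Y=\cl(z)$. The uniform law on $Y$ satisfies $\cA$, and hence $\tau$. By \eqref{eq:code}, $z\in(Y\cap U)+(Y\cap W)$.

(c)$\Rightarrow$(d). The set of $u$ for which $u\preceq z$ is derivable contains $0$ and $z$, and it is a subspace by (R1). By (R2) it is closed under each member of $\cA$. It therefore contains $\cl(z)$.

(d)$\Rightarrow$(a). Let $P$ satisfy $\cA$. The trivial statements hold, since $f_z(x+z)=f_z(x)$. Parts~(a) and~(b) of Proposition~\ref{prop:profile} show that (R1) and (R2) are sound. We can thus choose each $u_z$ in part~(c) of that proposition with $d_P(u_z,z)=0$, which gives $I_P(\tau)=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Start from $Y=\spn z$ and repeatedly replace $Y$ by
\[
Y+\bigl(U'\cap(Y+W')\bigr),\qquad [U',W']\in\cA.
\]
The dimension increases at most $p$ times, and the process stops at $\cl(z)$. For a fixed $z$, condition~(c) is then a linear system. This proves the time bound. A vector $z$ that violates (c) certifies non-implication, so the problem is in coNP.

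For hardness, take a Boolean formula in disjunctive normal form in $x_1,\dots,x_n$. Let $W=\F_2^{n+1}$, with coordinates $x_0,\dots,x_n$, and put $W_0=\{x_0=0\}$. For the $i$th term, let $W_i$ be defined by $x_j=x_0$ for its positive literals and $x_j=0$ for its negative literals. The formula is a tautology if and only if $W=\bigcup_{i\ge0}W_i$.

In $V=\spn u\oplus W$, take the premises $[\spn u,W_i]$ and the conclusion $[\spn u,W]$. If the $W_i$ cover $W$, the implication holds by \eqref{eq:minor}. If $w$ lies in no $W_i$, then $w\neq0$ and $\cl(u+w)=\spn{u+w}$, so (c) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ks}]
The set of maps contains $0$ and the identity. It is closed under sums by (R1) and under products by (R2). By \eqref{eq:minor}, a projection $\pi$ belongs to it if and only if $\pi X\ind(1+\pi)X$. Components are mutually independent if and only if each is independent of the rest. Hence the finest independent decompositions correspond to the complete sets of primitive orthogonal idempotents of the algebra.

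By the Krull--Schmidt theorem, any two such sets in a finite-dimensional algebra are conjugate, after reordering, by a unit $T$. Since $T^{-1}$ also belongs to the algebra, both $Tz\preceq z$ and $z\preceq Tz$ hold. Identity \eqref{eq:sym} with $u=Tz$ then gives $f_z=f_{Tz}$. For any $x_0$ with $P(x_0)>0$, this yields $P(x_0+Tz)=P(x_0+z)$ for all $z$. The required bijection is $x_0+z\mapsto x_0+Tz$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stable}}
\emph{Part (a).} Put $\delta=\sqrt\varepsilon$. For $\sigma=[U',W']\in\cA$, define
\[
Q(x)=\frac{P(x+U')\,P(x+W')}{P(x+U'+W')},\qquad 0/0:=0 .
\]
This pmf satisfies $\sigma$, and $\mathrm{KL}(P\|Q)=I_P(\sigma)$. The standard inequality $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$ gives $\|\sqrt P-\sqrt Q\|_2\le\delta$. By Cauchy--Schwarz, the pair profiles of $P$ and $Q$ in any direction are within $2\delta$ in $\|\cdot\|_1$. Hence $|d_P-d_Q|\le4\delta$ everywhere. Applying Proposition~\ref{prop:profile}(b) to $Q$, we obtain
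\begin{equation}\label{eq:step}
d_P(u,z)\le d_P(u+w,z)+8\delta\qquad(u\in U',\ w\in W',\ z\in V).
\end{equation}

Fix $z\ne0$. There is a chain $\spn z=Y_1\subset\dots\subset Y_r=\cl(z)$ with $r\le p$, in which $Y_{j+1}=Y_j+\spn u$ for some premise $[U',W']$ and some $u\in U'$, $w\in W'$ with $u+w\in Y_j$. Put $D_j=\max_{y\in Y_j}d_P(y,z)$. Then $D_1=0$, and \eqref{eq:step} together with Proposition~\ref{prop:profile}(a) gives $D_{j+1}\le2D_j+8\delta$. Therefore
\[
d_P(y,z)\le 8\delta(2^{r-1}-1)\le2^{p+2}\delta\qquad(y\in\cl(z)).
\]
The final bound also holds for $z=0$, since $\cl(0)=0$. By Theorem~\ref{thm:main}(c) we may choose $u_z\in\cl(z)$ in Proposition~\ref{prop:profile}(c). This gives $I_P(\tau)\le2\cdot2^p\cdot2^{p+2}\delta$.

\emph{Part (b).} With $z=a+b+c$ as in Example~1, let $P(0)=P(z)=t$ and $P(a)=P(b)=\frac12-t$. For either premise, one conditioning stratum carries a point mass. The other carries, up to transposition, the table
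\[
\begin{pmatrix}t&\frac12-t\\0&t\end{pmatrix}.
\]
The mutual information of the normalized table is at most its $\chi^2$ divergence from independence. This is the squared determinant divided by the product of the four margins, namely $t^4/(t/2)^2=4t^2$.

For the conclusion, the strata are the cosets of $\spn{a+b,c}$. One carries the adjacent cells $a,b$ and contributes zero. The other carries the diagonal $\{0,z\}$ and contributes $2t\log2$.

\emph{Part (c).} Identify $V$ with $\F_{2^n}\times\F_{2^n}$, and let $X=(\xi,\xi^3)$ with $\xi$ uniform. Take as premises all $[\spn{(a,0)},\spn{(0,b)}]$ with $a,b\ne0$, the spans being over $\F_2$. By \eqref{eq:minor} they imply independence of the two coordinates. Cubing is a bijection because $n$ is odd, so this conclusion has information $n\log2$.

A stratum of a premise contains two support points only if $\xi^3+(\xi+a)^3=b$ at those points. This quadratic equation in $\xi$ has at most two roots. Hence at most one stratum contributes, and its mass is $2^{1-n}$. We may thus take $\varepsilon=2^{1-n}\log2$, and then
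\[
I_P(\tau)/\sqrt\varepsilon=n\sqrt{(\log2)/2}\;2^{n/2}\ge2^{p/4}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:pos}}
For positive $P$, write $\log P(x)=\sum_{s\in V^*}\theta_s(-1)^{s(x)}$. Then
\[
\log\frac{P(x)P(x+u+w)}{P(x+u)P(x+w)}=4\sum_{s:\,s(u)=s(w)=1}\theta_s(-1)^{s(x)} .
\]
So $u\preceq u+w$ holds if and only if $\theta_s=0$ whenever $s(u)s(w)=1$. The coefficients with $s\neq0$ are free. Hence the molecules $[\spn{u_i},\spn{w_i}]$ positively imply $u\preceq u+w$ if and only if
\begin{equation}\label{eq:quad}
s(u)s(w)=0\quad\text{for all } s\in S:=\{s: s(u_i)s(w_i)=0\text{ for all }i\}.
\end{equation}

\emph{Part (a).} A violating $s$ is a certificate, so the problem is in coNP. For hardness, take a 3-CNF formula. Give $s$ one coordinate for each variable, one for each clause, and two more, $s_0$ and $s_0'$. Let the conclusion be $s_0s_0'=0$.

For each literal there is a linear form, $s_j$ or $s_j+s_0$, that equals $1$ exactly when the literal is false, provided $s_0=1$. For a clause with forms $\ell_1,\ell_2,\ell_3$ and coordinate $y$, take the premises
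\[
\ell_1(y+\ell_2)=0,\qquad y\,\ell_3=0 .
\]
Each is a product of two distinct nonzero forms, so it is an elementary molecule. If $\ell_1=\ell_2=\ell_3=1$, the two equations have no solution $y$. Otherwise $y=\ell_1\ell_2$ solves both. Thus \eqref{eq:quad} fails exactly when the formula is satisfiable.

\emph{Part (b).} Let $C\subseteq\F_2^n$ be a self-dual code with minimum distance greater than $k$. The Reed--Muller code $\mathrm{RM}(m,2m+1)$, whose distance is $2^{m+1}$, serves for large $m$. Take $V^*=C\oplus C$, and define $u_i,w_i\in V$ by $s(u_i)=c_i$ and $s(w_i)=c_i'$ for $s=(c,c')$. Self-duality gives $\sum_i s(u_i)s(w_i)=0$ for all $s$. By \eqref{eq:quad}, the first $n-1$ molecules $[\spn{u_i},\spn{w_i}]$ positively imply the last.

Since $C^\perp=C$ has distance greater than $k$, any $k$ of the pairs $u_i,w_i$ consist of $2k$ independent vectors. In particular, the last molecule differs from the others. Now retain only $k$ premises, extend their $2k$ vectors to a basis of $V$, and let $(e_j)$ be the dual basis. The corresponding set $S$ contains every $e_j$. It also contains $e_j+e_l$ unless $j,l$ index a retained pair.

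Suppose that nonzero $u,w$ satisfy \eqref{eq:quad}. Testing at $e_j$ shows that their supports in this basis are disjoint. Testing at $e_j+e_l$ shows that each index in the support of $u$ is paired with each index in the support of $w$. So $\{u,w\}$ is a retained pair.\qed

\section{Proof of Theorem~\ref{thm:tern}}
All spaces are now over $\F_3$. Call a set $R\subseteq V$ \emph{closed} under a saturated molecule $[U,W]$ if $x,\,x+u+w\in R$ forces $x+u,\,x+w\in R$ for all $u\in U$ and $w\in W$. Equivalently, whenever $R$ contains either diagonal of a square in \eqref{eq:minor}, it contains the whole square. The support of a law satisfying the molecule is closed. Conversely, the uniform law on a nonempty closed set satisfies the molecule.

\subsection*{Membership in EXPTIME}
The premises are translation invariant, and replacing $(x,u)$ by $(x+u,-u)$ exchanges the two sides of \eqref{eq:minor}. So it suffices to decide, for each pair $u,w$ in the conclusion, whether the premises and $P(0)P(u+w)>0$ force \eqref{eq:minor} at $x=0$.

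Compute the smallest set $R\supseteq\{0,u+w\}$ closed under all premises. The answer is yes if and only if $u,w\in R$ and the equation $\ell(0)+\ell(u+w)=\ell(u)+\ell(w)$ holds for every $\ell:R\to\mathbb R$ that satisfies the corresponding equations for the premise squares contained in $R$. Sufficiency follows by taking $\ell=\log P$ on $R$. Necessity follows by taking $P\propto e^\ell$ on $R$ and $P=0$ elsewhere. The test is rational linear algebra of exponential size.

\subsection*{Hardness}
We use the theorem of \citet{cks} that EXPTIME equals alternating polynomial space. Fix an alternating machine for an EXPTIME-complete language, and an input on which it uses $n$ cells. We may assume that its tape alphabet is $\F_3$, that every nonhalting configuration has two successors, and that there is a unique accepting halting configuration.

\emph{Step 1: a system of linear rules.} A \emph{block} is a vector space, and a \emph{fact} is a nonzero vector of a block. A \emph{rule} consists of a space $E$ and injective linear maps $\alpha,\beta,\gamma$ from $E$ into blocks. For each $e\ne0$, it derives $\gamma e$ from $\alpha e$ and $\beta e$.

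For each state and head position take a block $\F_3\oplus\F_3^n$, and represent the configuration with tape $t$ by $(1,t)$. For each nonhalting state, head position $h$ and symbol $c$, put $E=\{(\lambda,t):t_h=c\lambda\}$. Let $\gamma$ be the inclusion of $E$ in the block of that state and position. A transition that writes $c'$ defines a map from $E$ to the successor's block, which overwrites $t_h$ by $c'\lambda$. This map is linear and injective. For a universal state, use the two transition maps as $\alpha$ and $\beta$. For an existential state, use two rules, each with $\alpha=\beta$.

Add one-dimensional blocks $\spn s$, $\spn{s'}$ and $\spn g$. Add three rules with $E=\F_3$ and $\alpha=\beta$. Two derive the accepting halting configuration from $s$ and from $s'$, and the third derives $g$ from the initial configuration.

By induction, the facts derivable from $\pm s$ in the machine blocks are exactly the vectors $\pm(1,t)$ for configurations from which the machine accepts. Hence, if the input is accepted, $g$ is derivable from $s$ and also from $s'$. If it is rejected, neither of $\pm g$ is derivable from $\pm s$.

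\emph{Step 2: separating the rules.} Number the rules $k=1,\dots,m$, and replace each block by copies indexed by $i\in\mathbb Z/(10m+1)$. Replace rule $k$ by one rule for each $i$, whose maps $\alpha,\beta,\gamma$ go into the copies with indices
\[
i,\qquad i+m+k,\qquad i+3m+2k .
\]
The $3m$ gaps $m+k$, $2m+k$ and $3m+2k$ are distinct integers in $[1,5m]$. Therefore each new rule uses three distinct blocks, and \emph{two new rules share at most one block}. Call these rules \emph{ordinary}.

Write $s_i,s_i'$ for the copies of $s,s'$, and from now on write $g$ for the copy with index $0$. A copy of a fact is derivable from all copies of a set of initial facts if and only if the original fact is derivable from that set.

\emph{Step 3: the molecules.} Let $V$ be the direct sum of all blocks and two further one-dimensional blocks $\spn a$ and $\spn{a'}$. To a rule associate the molecule
\[
\bigl[(\gamma-\alpha)E,\ (\beta-\gamma)E\bigr].
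\]
It is saturated because the three blocks are distinct. Call $\kappa e:=\alpha e+\beta e-\gamma e$ a \emph{corner} of the rule. By \eqref{eq:minor}, the molecule gives
\begin{equation}\label{eq:rule}
P(x+\alpha e)P(x+\beta e)=P(x+\gamma e)P(x+\kappa e)\qquad(x\in V,\ e\in E).
\end{equation}
For independent $y,y'$, put $\Ex(y,y')=[\spn{y-y'},\spn{y+y'}]$. Any two distinct elements of $\F_3$ have the form $c\pm1$. So the nondegenerate squares of this elementary molecule have diagonals $\{x\pm y\}$ and $\{x\pm y'\}$, and the molecule is equivalent to
\begin{equation}\label{eq:ex}
P(x+y)P(x-y)=P(x+y')P(x-y')\qquad(x\in V).
\end{equation}
The premises are:
\begin{itemize}
\item the molecules of the ordinary rules;
\item $\Ex(a,s_i)$ and $\Ex(a',s_i')$ for every $i$;
\item the molecules of two \emph{final} rules with $E=\F_3$, whose maps $(\alpha,\beta,\gamma)$ send $1$ to $(a,g,a')$ and to $(-a',g,-a)$.
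\end{itemize}
The conclusion is $\Ex(a,a')$. This instance is computable in polynomial time. Both final rules have the same corner $b=a+g-a'$ at $e=1$.

\emph{Step 4: acceptance gives implication.} Let $P$ satisfy the premises, and fix $x$. If $P(x+a)P(x-a)>0$, then \eqref{eq:ex} gives $P(x+s_i)>0$ for all $i$. Following a derivation of $g$ through \eqref{eq:rule} gives $P(x+g)>0$. The same holds, using the $s_i'$, if $P(x+a')P(x-a')>0$. The two final rules give
\begin{align*}
P(x+a)P(x-a)P(x+g)&=P(x+a')P(x-a)P(x+b)\\
&=P(x+a')P(x-a')P(x+g).
\end{align*}
Either both sides of the desired identity vanish, or $P(x+g)$ can be canceled. So $\Ex(a,a')$ holds.

\emph{Step 5: rejection gives a counterexample.} Let $R$ consist of
\begin{itemize}
\item the facts $\pm a$ and $\pm s_i$, and all facts derivable from the $\pm s_i$ by ordinary rules;
\item the corners $\kappa e$ of ordinary rules for which $\alpha e$ and $\beta e$ are among these facts.
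\end{itemize}
None of $\pm g$, $\pm a'$, $\pm s_i'$ lies in $R$. The uniform law on $R$ therefore violates $\Ex(a,a')$ at $x=0$. It remains to show that $R$ is closed under each premise.

Fix a premise $[U,W]$. Put $D=U+W$, and let $\mathcal B$ be the set of two or three blocks that the premise uses. Points congruent modulo $D$ agree outside $\mathcal B$. Every ordinary rule other than the premise itself has at least two blocks outside $\mathcal B$. Hence the points of $R$ are of three kinds.
\begin{itemize}
\item A corner of another rule has at least two nonzero components outside $\mathcal B$. By Step~2 and injectivity, these components determine the rule and $e$.
\item A fact in a block outside $\mathcal B$ has exactly one nonzero component there, which determines it.
\item All remaining points are supported in $\mathcal B$.
\end{itemize}
A point of the first two kinds is thus the only point of $R$ in its coset of $D$. Only the third kind needs checking.

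For $\Ex(a,s_i)$, these points are $\pm a$ and $\pm s_i$, which form a full square. For $\Ex(a',s_i')$, there are none. For the molecule of a rule,
\[
D=\{\alpha e_1+\beta e_2+\gamma e_3:\ e_1+e_2+e_3=0\}.
\]
Two distinct facts are therefore congruent only if they are two of $\alpha e,\beta e,\gamma e$ for a single $e$. For a final rule, the only points of $R$ supported in $\mathcal B$ are $\pm a$, and they are not congruent.

For an ordinary rule, we also have $\kappa e\equiv\gamma e$ modulo $D$. So a coset containing two points of $R$ meets $R$ inside a single square $\{\alpha e,\beta e,\gamma e,\kappa e\}$. Its diagonals are $\{\alpha e,\beta e\}$ and $\{\gamma e,\kappa e\}$. By the definition of $R$, if either diagonal lies in $R$, then the whole square does. Thus $R$ is closed under every premise, and the implication fails.\qed

\end{document}
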